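# Counting by Piecewise Linear Smoothed Splitting: A Sharp $(4/3)^n$ Barrier on Planted 3-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *smoothed splitting method* (SSM) of Cérou, Guyader, Rubinstein and Vaisman counts satisfying assignments through nested continuous sets. We determine the exponential cost of its product estimator on planted 3-SAT formulas with $n$ variables and $dn$ clauses. We consider the piecewise linear smoothing of their experiments, levels chosen adaptively from a grid of relative mesh of order $1/n$, and elite proportions between $\exp(-n^{0.99})$ and a constant below one. Fix a small $\alpha>0$, and let $d=n^{o(1)}$ exceed a sufficiently large constant. For every sample size and every prescribed number of Gibbs sweeps per level, a run of at most $(4/3-\alpha)^n$ sweeps returns, with high probability, an estimate below $2^{-n}$. On the other hand, $(4/3+\alpha)^n$ sweeps suffice for an accurate count. The barrier is caused by the smoothing: when $d$ exceeds a large multiple of $\log n$, standard splitting counts accurately on the same formulas with $e^{o(n)}$ sweeps.

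**Keywords.** Counting, Splitting, Gibbs Sampler, Planted SAT, Lower Bound.

## 1 Introduction: The Cost of Smoothing

This paper asks how much the smoothed splitting method of [4] can gain from a better choice of its parameters, or from a better rule for cloning particles. For piecewise linear smoothing, we exhibit easy formulas on which such choices meet an exponential barrier, and we find its exact base.

We first recall the method. Standard splitting [14] moves a sample through nested subsets of $\{0,1\}^n$, defined by the number of satisfied clauses, and multiplies the observed survival proportions. SSM uses instead subsets $B_\varepsilon$ of the unit cube in which every clause holds approximately. Its analysis in [4] assumes an exact i.i.d. sample of size $N$ at each level and gives an asymptotic relative variance $O(n)/N$. The experiments there suggest that one Gibbs sweep per level is enough, and that SSM is more robust than standard splitting.

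Our results concern planted 3-SAT with clause density $d=n^{o(1)}$ above a large constant.

1. Fewer than $(4/3-\alpha)^n$ sweeps are unlikely to produce a solution at any level $\varepsilon\ge d^{-1/5}$. This holds for every selection rule, even one that knows the solution, provided that the number of available levels and the number of clones of a particle are at most $\exp(n^{0.99})$.
2. If moreover the levels lie on a grid of relative mesh of order $1/n$, the elite proportions stay below a constant less than one, and the numbers of sweeps are prescribed, then the product estimate of such a run is below $2^{-n}$.
3. In the same class of algorithms, $(4/3+\alpha)^n$ sweeps suffice.
4. When $d$ exceeds a large multiple of $\log n$, standard splitting needs only $e^{o(n)}$ sweeps.

The constant has a geometric origin. For every 3-SAT formula, $B_\varepsilon$ contains a central cube of side $4\varepsilon/3$. For a planted formula, a particle on its way to a solution must pass through a set whose volume is about that of a cube of side $\varepsilon$. Two difficulties separate this picture from a proof:

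(i) With one sweep per level, the sample need not be near equilibrium. Repeated selection might carry it through the bottleneck in small steps.

(ii) For $\varepsilon<1/2$ the smoothing function saturates, and $B_\varepsilon$ need not be convex.

Central limit theorems for adaptive splitting with Markov kernels, such as [3], let $N$ grow on a fixed instance and do not address these difficulties. The closest lower bounds concern a single chain: the Metropolis process [9], tempering through a first-order transition [1], and annealing with adaptive temperatures [5]. For populations, [7] gives a nearly logarithmic lower bound on the number of particles of myopic filters. We know of no earlier determination of the cost of SSM on a family of formulas, and of no earlier separation from standard splitting. The formulas themselves are easy: a solution can be found in polynomial time at large constant density [6], and by plain local search at sufficiently large logarithmic density [2].

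Sections 2 and 3 define the formulas and the algorithms. Section 4 contains the main theorem, and Section 5 treats standard splitting. Section 6 lists open questions. Two lemmas are proved in the Appendix.

## 2 Presentation of the planted SAT problem

Choose an assignment $\mathbf z$ uniformly. Then draw $m=dn$ independent clauses, each on a uniform triple of distinct variables, with signs uniform among the seven patterns that $\mathbf z$ satisfies. By symmetry we take $\mathbf z=(1,\dots,1)$. The set of solutions is $\mathcal X^*$. Throughout,
$$d\ge d_0,\qquad d=n^{o(1)},\tag{1}$$
where $d_0$ is a large constant and $n\to\infty$.

For a variable $i$ of a clause $C$, put $\sigma_{Ci}=+1$ if it is negated and $\sigma_{Ci}=-1$ otherwise. The only absent sign pattern is thus $(+,+,+)$. The number of clauses containing $i$ is $\deg i$. Two variables are *neighbours* if they share a clause, and two clauses *overlap* if they share at least two variables.

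**Lemma 2.1.** *Fix $\beta\in(0,1/10)$, and put $\kappa=56/\beta^2$ and $D=18d+2\log_2n$. If $d_0$ is large enough, the following hold with probability $1-o(1)$.*

- **(P1)** *Let $U_1,U_2,U_3$ be disjoint sets of variables with $|U_1|\ge\kappa n/d$ and $|U_2|,|U_3|\ge\beta n/2$. For each sign pattern other than $(+,+,+)$, some clause has one variable in each set, with those signs.*
- **(P2)** *Every set of at most $2\kappa n/d$ variables has total degree at most $108\kappa n$, and at most $n/\sqrt d$ clauses have two or more variables in it.*
- **(P3)** *All degrees are at most $D$, and at most $D^3$ pairs of clauses overlap.*

The proof is in Section 7.1.

## 3 Smoothed Splitting Schemes

We use the smoothing function (7) of [4], with which all experiments there were run:
$$g_\varepsilon(y)=\min\{1,\max\{0,\,1+(y-1/2)/\varepsilon\}\}.$$
At $\mathbf y\in[0,1]^n$, the literals $x_i$ and $\bar x_i$ have values $g_\varepsilon(y_i)$ and $g_\varepsilon(1-y_i)$. The set $B_\varepsilon$ consists of the points at which the values in each clause sum to at least 1. We call $\mathbf y$ a *solution* if its rounding satisfies the formula. The solutions lie in every $B_\varepsilon$ and have volume $\ell=2^{-n}|\mathcal X^*|$.

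At level $\varepsilon$ we rescale by setting $v_i=(y_i-1/2)/\varepsilon$ and $\Lambda=1/(2\varepsilon)$. Let $\bar v_i$ be $v_i$ clipped to $[-1,1]$, and define
$$\xi_{Ci}=\sigma_{Ci}\bar v_i,\qquad s_C=2-\sum_{i\in C}\xi_{Ci}.$$
The literal of $i$ in $C$ has value $\min\{1,1-\xi_{Ci}\}$. Hence $B_\varepsilon$ becomes
$$\Omega=\{v\in[-\Lambda,\Lambda]^n:\ s_C(v)\ge0\text{ for all }C\}.$$
In particular $B_{3/4}$ is the whole cube, so we consider only $\varepsilon\le3/4$, that is, $\Lambda\ge2/3$. Since $\Omega$ grows with $\Lambda$,
$$\operatorname{vol}B_{\varepsilon'}\ge(\varepsilon'/\varepsilon)^n\operatorname{vol}B_\varepsilon\qquad(\varepsilon'\le\varepsilon).\tag{2}$$

A *sweep at level $\varepsilon$* is one pass of the systematic Gibbs sampler for the uniform law on $B_\varepsilon$.

### 3.1 Schemes with arbitrary selection

Put $\Gamma=\lceil\exp(n^{0.99})\rceil$. Before the run, fix a set $\mathcal G\subset(0,3/4]$ of at most $\Gamma$ levels, containing $3/4$. A *particle* is a pair $(\mathbf y,\varepsilon)$ with $\varepsilon\in\mathcal G$ and $\mathbf y\in B_\varepsilon$.

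**Algorithm 3.1. [General Scheme]** Perform operations of the following two kinds, each of unit cost and each with fresh randomness.

1. **Creation.** Draw a uniform point and give it level $3/4$.
2. **Mutation.** Select an existing particle $(\mathbf y,\varepsilon)$ and a level $\varepsilon'\le\varepsilon$ in $\mathcal G$ such that $\mathbf y\in B_{\varepsilon'}$. Run one sweep at level $\varepsilon'$ from $\mathbf y$, and add the result $(\mathbf y',\varepsilon')$ as a *child* of the selected particle.

No particle may have more than $\Gamma$ children. Subject to this, the choices may depend on the formula, on $\mathbf z$ and on the whole past.

### 3.2 The counting algorithm

Fix $\rho\in(0,1)$ and an integer $K\ge1$. Suppose that $\mathcal G$ has at most $Kn$ points in each interval $(\varepsilon/e,\varepsilon]$.

**Algorithm 3.2. [SSM for Counting]** Fix $N$ and positive integers $b_1,b_2,\dots$ in advance.

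1. **Initialization.** Draw $N$ uniform points. Set $\varepsilon_0=3/4$ and $t=0$.
2. **Level.** By any rule, either go to step 4, or choose $\varepsilon_{t+1}<\varepsilon_t$ in $\mathcal G$ such that the proportion $\widehat p_{t+1}$ of current points in $B_{\varepsilon_{t+1}}$ lies in $[1/\Gamma,\rho]$.
3. **Cloning and mutation.** Take at most $\lceil1/\widehat p_{t+1}\rceil$ copies of each survivor, $N$ in total. Apply $b_{t+1}$ sweeps at level $\varepsilon_{t+1}$ to each copy. Increase $t$ and return to step 2.
4. **Estimator.** Let $T=t$, and let $\widehat r$ be the current proportion of solutions. Return $|\widehat{\mathcal X}^*|=2^n\,\widehat r\,\prod_{t\le T}\widehat p_t$.

This is an instance of Algorithm 3.1, of cost $N(1+b_1+\dots+b_T)$. It is the adaptive SSM with observed proportions, as in the tables of [4], and with a specified precision for the search for the next level. In [4] that search only has to bring the proportion close to a target. By (2), a geometric grid of ratio $e^{1/(Kn)}$ locates volumes within a factor $e^{1/K}$, so any fixed tolerance on the volume ratio is available.

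### 3.3 Gibbs Sampler

For $i\in C$ put $a_{Ci}=2-\sum_{j\in C\setminus\{i\}}\xi_{Cj}\ge0$. Given the other coordinates, $v_i$ ranges over $I_i=[-r_i^-,r_i^+]$, where
$$r_i^\sigma=\min\big(\{\Lambda\}\cup\{a_{Ci}:\ C\ni i,\ \sigma_{Ci}=\sigma,\ a_{Ci}<1\}\big).$$
Write $E_i$ for averaging over $v_i\in I_i$. The interval $I_i$ contains both $0$ and $v_i$. We discard the points with a zero coordinate, which almost surely never occur, so that $|I_i|\ge|v_i|>0$.

If $|I_i|<2/3$, then a nonzero $r_i^\sigma$ equals some $a_{Ci}=(1-\xi_{Cj})+(1-\xi_{Cl})$. Therefore
$$|I_i|<2/3\ \Longrightarrow\ 0<1-|v_k|\le|I_i|\ \text{ for some neighbour }k\text{ of }i.\tag{3}$$

A sweep from $v$ to $v'$ visits the points $v^{(i)}=(v'_1,\dots,v'_i,v_{i+1},\dots,v_n)$. Its density is
$$p(v,v')=\prod_{i=1}^n|I_i(v^{(i)})|^{-1}$$
if all these points lie in $\Omega$, and zero otherwise. Since $I_i(v^{(i)})=I_i(v^{(i-1)})$, the function $p(\cdot,v')$ is also a probability density. It is that of the *backward sweep* from $v'$, which updates the coordinates in the order $n,\dots,1$.

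## 4 Statistical Analysis of SSM

### 4.1 Main result

**Theorem 4.1.** *Fix $\alpha\in(0,1/4)$, $\rho\in(0,1)$ and $K\ge1$. There is $d_0$ such that, under (1), the planted formula has the following properties with probability $1-o(1)$. The probabilities below refer to the algorithm, and $W\ge1$ is arbitrary.*

1. *Confinement: for every version of Algorithm 3.1,*
$$\mathbb P\big(\text{one of the first }W\text{ particles is a solution and has level}\ge d^{-1/5}\big)\le W(4/3-\alpha)^{-n}.$$
2. *Underestimation: for every version of Algorithm 3.2,*
$$\mathbb P\big(\text{cost}\le W\text{ and }|\widehat{\mathcal X}^*|\ge2^{-n}\big)\le2W(4/3-\alpha)^{-n}.$$
3. *Sharpness: a version of Algorithm 3.2 that does not use $\mathbf z$ has cost at most $(4/3+\alpha)^n$ and returns $(1+o(1))|\mathcal X^*|$ with probability $1-o(1)$.*

We choose the constants in the following order. First take $\eta\in(0,\alpha/3)$ so small that
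$$q=\tfrac34e^\eta(1+3\eta)\quad\text{satisfies}\quad q^{1-\eta}<(4/3-\alpha)^{-1}.\tag{4}$$
Then take $\beta$ small in terms of $\eta$, and finally $d_0$ large. Put $\varepsilon_*=d^{-1/5}$, and fix a formula satisfying (P1)–(P3).

### 4.2 The bottleneck

Let $M$ be the $\lceil\beta n\rceil$-th largest of the $\bar v_i$, and let $-L$ be the $\lceil\beta n\rceil$-th smallest. The *width* of $v$ is $M+L$. We call $v$ *spread* if its width is at least $1+2\eta$. At a given point, a variable $i$ is

- *frozen* if $|v_i|\ge1$;
- *wide* if $\max(r_i^-,r_i^+)\ge1-\eta$;
- *short* if $\min(r_i^-,r_i^+)<\eta$.

Frozen variables are wide.

**Lemma 4.2.** *The following hold at every level $\varepsilon\ge\varepsilon_*$.*

*(a) Every point of $\Omega$ has width at most $4/3$.*

*(b) A spread point is not a solution. It remains spread at every lower positive level whose constraints it satisfies.*

*(c) A spread point has fewer than $2\kappa n/d$ wide variables, of total degree at most $108\kappa n$. It has at most $3n/\sqrt d$ short variables.*

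*(d) For $1\le w\le2$, the points of $\Omega$ with width at most $w$ and at most $3\kappa n/d$ frozen variables have volume at most $(w+\eta)^n$.*

*Proof.* Let $U^+$ and $U^-$ be disjoint sets indexing the $\lceil\beta n\rceil$ largest and smallest coordinates. We may assume $\lceil\kappa n/d\rceil\le\beta n/2$.

(a) By (P1), some clause has two variables in $U^+$ with sign $+$ and one in $U^-$ with sign $-$. Thus $2M+L\le2$. The pattern $(-,-,+)$ gives $2L+M\le2$ in the same way. Add the two inequalities.

(b) Since $M,L\le1$, a spread point has $M,L>0$. Its rounding therefore violates the first clause found in (a). Lowering the level multiplies $v$ by a factor greater than one, which decreases neither $M$ nor $L$.

(c) Suppose that $r_i^\sigma\ge1-\eta$ for all $i$ in a set $U_1$ of size $\lceil\kappa n/d\rceil$. Apply (P1) to $U_1$, $U^+\setminus U_1$ and $U^-\setminus U_1$ with signs $(\sigma,+,-)$. This gives $i\in U_1$ with $r_i^\sigma\le2-M-L\le1-2\eta$, a contradiction. The number of wide variables is thus as stated, and (P2) bounds their total degree. A short variable lies in a clause whose other two variables exceed $1-\eta$ in absolute value, and hence are wide. Apply (P2) again.

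(d) Choosing the frozen variables and their values contributes a factor $\exp(O(\kappa n\log d/d))$. At most $2\beta n$ other coordinates lie outside $[-L,M]$. Choosing them and their values in $[-1,1]$ contributes $\exp(O(\beta\log(1/\beta)n))$. All remaining coordinates lie in a single interval from a fixed list of $O(1/\eta)$ intervals of length $w+\eta/2$. The bound follows for small $\beta$ and large $d_0$. ∎

### 4.3 Analysis of one sweep

Call a sweep from $v$ to $v'$ *compressed* if $v$ is spread and $p(v,v')>(\frac34e^\eta)^n$. Its intervals then have geometric mean below $\frac43e^{-\eta}$. We show that such sweeps are too costly for selection to sustain, which resolves difficulty (i). All estimates are uniform over $\varepsilon\ge\varepsilon_*$.

A family $(\varphi_i)$ of measurable functions on $\Omega$ is *local* if it is uniformly bounded by $n^{o(1)}$ and each $\varphi_i$ depends only on the coordinates within a fixed graph distance of $i$. By (P3), there are $n^{o(1)}$ such coordinates. We write $F\preceq G$ if, for some local family,
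$$F\le G+\sum_i(\varphi_i-E_i\varphi_i)\quad\text{everywhere on }\Omega.$$
This relation is additive and transitive. In a sum of local terms, it allows us to replace a term by its $E_j$-average, or conversely, a bounded number of times.

**Lemma 4.3.** *Let $f_i=\big(\frac4{3|I_i|}-1\big)\mathbb 1_{\{i\text{ not short}\}}$. For a constant $c$ depending only on $\eta$,*
$$\sum_if_i\preceq c\sum_i\Big[\mathbb 1_{\{i\text{ short}\}}+\Big(\frac{\deg i}{\sqrt d}+\Lambda^2\sqrt d\Big)\mathbb 1_{\{i\text{ wide}\}}\Big]+o(n).$$

This is an analogue of the virial identity for hard particles. A tight clause pushes equally on its three variables, and their values $\xi_{Ci}$ average to $2/3$. Frozen variables disturb this balance, which is difficulty (ii). The proof is in Section 7.2.

Replacing local functions by conditional averages is familiar from hydrodynamic limits [8], and sums of conditionally centred functions serve as certificates for a spectral gap in [10]. The next proof uses a discrete form of the forward–backward martingale decomposition of Lyons and Zheng [12].

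**Proposition 4.4.** *The kernel $Q(v,v')=p(v,v')\mathbb 1_{\{\text{compressed}\}}$ has norm at most $\Delta=\exp(-n^{1-o(1)})$ on $L^2(\Omega)$.*

*Proof.* Put $F_i=f_i+\log(2d^2)\mathbb 1_{\{i\text{ short}\}}$. Since $\log t\le t-1$,
$$\log\frac4{3|I_i|}\le F_i+\log_+\frac1{d^2|I_i|}.\tag{5}$$
By Lemma 4.3, we have $\sum_i(F_i-\varphi_i)\le G$ for a local family with $E_i\varphi_i=0$. By Lemma 4.2(c) and $\Lambda\le d^{1/5}$, the function $G$ is $O(nd^{-1/10})+o(n)$ at spread points. It is thus at most $\eta n/5$ there.

Put $\psi_i=F_i-\varphi_i$ and $\Phi_j=\sum_{i\ge j}(\psi_i-E_j\psi_i)$. Only indices $i$ near $j$ contribute, so $(\Phi_j)$ is local, and $E_j\Phi_j=0$. The function $E_j\psi_i$ has the same value at $v^{(j-1)}$ and at $v^{(j)}$. Telescoping therefore gives
$$\sum_i\big[\psi_i(v^{(i)})-\psi_i(v)\big]=\sum_j\big[\Phi_j(v^{(j)})-\Phi_j(v^{(j-1)})\big].$$
Consequently, if $v$ is spread,
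$$\sum_iF_i(v^{(i)})\le\frac{\eta n}5+S^\to+S^\leftarrow,\tag{6}$$
where
$$S^\to=\sum_j(\varphi_j+\Phi_j)(v^{(j)}),\qquad S^\leftarrow=-\sum_j\Phi_j(v^{(j-1)}).$$
Under the forward sweep from any $v$, $S^\to$ is a sum of martingale differences bounded by $n^{o(1)}$. The same holds for $S^\leftarrow$ under the backward sweep from any $v'$. By Azuma's inequality, each exceeds $\eta n/5$ with probability at most $\exp(-n^{1-o(1)})$ under the corresponding sweep.

We turn to the last term in (5). Put $\lambda(t)=\log_+\frac1{d^2(1-|t|)}$ for $|t|<1$ and $\lambda(t)=0$ otherwise. Let $Z(v)=2\sum_k(\deg k)\lambda(v_k)$. By (3),
$$\sum_i\log_+\frac1{d^2|I_i(v^{(i)})|}\le Z(v)+Z(v').\tag{7}$$
If $\lambda$ is not identically zero on $I_k$, then $|I_k|\ge1/2$. Hence, for $0\le\theta\le1/2$,
$$E_ke^{\theta\lambda(v_k)}\le1+4\int_0^{d^{-2}}\big((d^2u)^{-\theta}-1\big)\,du\le1+8\theta d^{-2}.$$
Apply this successively with $\theta=(\deg k)/(2D)$, and use $\sum_k\deg k=3dn$. Under any forward sweep, Markov's inequality gives
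$$\mathbb P\big(Z(v')>\eta n/5\big)\le\exp\Big(\frac{12n}{dD}-\frac{\eta n}{20D}\Big)=\exp(-n^{1-o(1)}).$$
The same bound holds for $Z(v)$ under any backward sweep.

Along a compressed sweep, the left sides of (5) sum to more than $\eta n$. By (6) and (7), one of $S^\to$, $Z(v')$, $S^\leftarrow$, $Z(v)$ then exceeds $\eta n/5$. Thus $Q\le Q_1+Q_2$ with $0\le Q_1,Q_2\le p$, where the row integrals of $Q_1$ and the column integrals of $Q_2$ are at most $\exp(-n^{1-o(1)})$. All row and column integrals of $p$ equal one, so Schur's test completes the proof. ∎

### 4.4 Proof of Theorem 4.1

**Confinement.** Let $\mathcal F$ be the event that the first $W$ operations visit a point that is not spread, at a level at least $\varepsilon_*$. Intermediate points of sweeps are included. By Lemma 4.2(b), it is enough to bound $\mathbb P(\mathcal F)$.

Let $\mathcal E_\varepsilon\subset B_\varepsilon$ consist of the points that are not spread and have at most $3\kappa n/d$ frozen variables. In the original coordinates, Lemma 4.2(d) gives
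$$\operatorname{vol}\mathcal E_\varepsilon\le\varepsilon^n(1+3\eta)^n.\tag{8}$$
The first point witnessing $\mathcal F$ lies in $\mathcal E_\varepsilon$ at its level. Indeed, a newly created point has no frozen variable. In any other case, by Lemma 4.2(b), the point results from updating one coordinate of a spread point, and Lemma 4.2(c) applies. A creation lands in $\mathcal E_{3/4}$ with probability at most $q^n$.

Call a particle an *anchor* if it comes from a creation, or from a sweep with $p(v,v')\le(\frac34e^\eta)^n$. Suppose that $\mathcal F$ first occurs during a sweep, and trace the selected particle back to the most recent anchor. The path from that anchor consists of $j\ge0$ compressed sweeps, followed by a partial sweep that ends in some $\mathcal E_{\varepsilon'}$. Its levels are nonincreasing and at least $\varepsilon_*$.

Fix the index of the operation that produces the anchor, and condition on the past and on its level $\varepsilon$. On the event that its output is an anchor, that output has a subprobability density $\mu$ in the original coordinates, with
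$$\|\mu\|_2^2\le\|\mu\|_\infty\le\big(3e^\eta/(4\varepsilon)\big)^n.$$
Label each of the $j+1$ later sweeps by its level and by the rank of its output among the children of the same parent. Specify also the last coordinate updated in the partial sweep. There are at most $n\Gamma^{2(j+1)}$ labellings.

Fix a labelling. Each of its sweeps, if performed at all, uses fresh randomness. The law of the endpoint on our event is therefore dominated by the result of applying the following operations to $\mu$: restrictions to the prescribed sets $B_{\varepsilon'}$, $j$ kernels $Q$, and one partial sweep. All of these contract both $L^\infty$ and $L^2$, and each $Q$ has $L^2$ norm at most $\Delta$. By (8) and the Cauchy–Schwarz inequality, the labelling has probability at most
$$\min\{q^n,\ q^{n/2}\Delta^j\}\le q^{(1-\eta)n}\Delta^{\eta j}.$$
For large $n$ we have $\Gamma^2\Delta^\eta\le1/2$. Summing over anchors and labellings, and using (4), we obtain
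$$\mathbb P(\mathcal F)\le W\big(q^n+2n\Gamma^2q^{(1-\eta)n}\big)\le W(4/3-\alpha)^{-n}.$$

**Underestimation.** Suppose that the cost is at most $W$, that $|\widehat{\mathcal X}^*|\ge2^{-n}$, and that $\mathcal F$ does not occur. Then $\prod_t\widehat p_t\ge4^{-n}$, so $T\le an$ with $a=\log4/\log(1/\rho)$.

Let $t$ be the last index with $\varepsilon_t\ge\varepsilon_*$. Some point of generation $t$ lies in $B_{\varepsilon_*}$: take a survivor if $t<T$, and a solution if $t=T$. This point is spread at level $\varepsilon_*$. By Lemma 4.2, it belongs to a fixed set of volume at most $(2\varepsilon_*)^n$.

Its ancestry is specified by three pieces of data.

- The initial point can be chosen in $N\le W$ ways.
- The levels form a set of at most $an$ out of at most $Kn\log d$ grid points. This gives at most $(eK\log d/a)^{an}$ choices.
- The indices of the copies satisfy $k_s\le2/\widehat p_s$, so their product is at most $\Pi=2^{an}4^n$. The number of such sequences is at most $\sum\Pi^2/(k_1\cdots k_t)^2\le\Pi^2(\pi^2/6)^{an}$.

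For fixed data, the point has a subprobability density bounded by one, because sweeps preserve Lebesgue measure and the $b_s$ are prescribed. Our event thus has probability at most
$$W\big(c'(\log d)^ad^{-1/5}\big)^n,$$
where $c'$ depends only on $\rho$ and $K$. This is at most $W2^{-n}$ for large $d_0$. Adding $\mathbb P(\mathcal F)$ proves the claim.

**Sharpness.** Take $N=\lceil(4/3+2\eta)^n\rceil$ and $b_t=n^9$. Let $\mathcal G$ consist of $3/4$ and the numbers $\frac12e^{j/n}<3/4$, $j\ge0$. Choose as the next level the largest one at which at most $\rho N$ points survive. Stop if there is none, or if its proportion is below $1/\Gamma$. Then $T\le n$, so the cost is as claimed.

Assume first that each generation is an exact i.i.d. sample. By Hoeffding's inequality, with probability $1-o(1)$ all proportions at all grid points are within $n^{-2}$ of the corresponding volume ratios. By (2), each selected ratio is then at least $\rho/3$. Hence
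$$\prod_t\widehat p_t=(1+o(1))\operatorname{vol}B_{\varepsilon_T}.$$
At the stopping time more than $\rho N$ points lie in $B_{1/2}$. At level $1/2$ almost no point has a frozen variable, so Lemma 4.2(a,d) yields
$$\operatorname{vol}B_{\varepsilon_T}\le(2/\rho)\operatorname{vol}B_{1/2}\le(2/\rho)\,2^{-n}(4/3+\eta)^n.$$
In every generation whose level satisfies this bound, the expected number of solutions is exponentially large. Chebyshev's inequality and a union bound over generations give $\widehat r=(1+o(1))\ell/\operatorname{vol}B_{\varepsilon_T}$ with probability $1-o(1)$, as required.

It remains to couple the actual run with the exact one. At the levels used, $\Omega$ is convex and $[-2/3,2/3]^n\subset\Omega\subset[-1,1]^n$. By [10, Theorem 1.1], the random-scan Gibbs sampler on a convex body containing a unit ball has spectral gap at least a constant times $(n^3\|\Sigma\|_{\rm op}\log n)^{-1}$, where $\Sigma$ is the covariance of the uniform law. Thus, with $\gamma=n^{-5}$, every centred $f\in L^2(\Omega)$ satisfies
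$$\frac1n\sum_i\|f-E_if\|^2\ge\gamma\|f\|^2.\tag{9}$$
Put $f^{(0)}=f$ and $f^{(i)}=E_if^{(i-1)}$. Since the $E_i$ are orthogonal projections,
$$\|f-E_if\|^2\le\|f-f^{(i)}\|^2\le n\sum_j\|f^{(j)}-f^{(j-1)}\|^2=n\big(\|f\|^2-\|f^{(n)}\|^2\big).\tag{10}$$
A sweep therefore multiplies the $\chi^2$-divergence from the uniform law by at most $1-\gamma/n$.

A uniform point of $\Omega$ has $\min_i|v_i|<e^{-n}$ with probability at most $ne^{-n}(3/2)^n=o(1/(nN))$. Lowering the level only increases the $|v_i|$. From a point with $\min_i|v_i|\ge e^{-n}$, the first sweep has density at most $e^{n^2}$, so $n^9$ sweeps bring the law within $e^{-n}$ of uniform in total variation. A union bound over the at most $nN$ moves completes the coupling. ∎

### 4.5 Remarks and comments

**Number of sweeps.** The lower bounds require no mixing assumption. They hold for $b_t=1$, the value recommended in [4], as well as for long runs of the sampler. They do not contradict the theorem of [4], which assumes exact samples.

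**Other cloning rules.** It is suggested in [4, Section 6] to clone only particles near the centre of the cube. Item 1 covers this rule, and every other rule within the limits of Algorithm 3.1.

**Scope.** We make no claim about finding solutions at levels below $d^{-1/5}$. The direct estimator of [4], which lists the solutions found, may succeed there, although the product estimate has already collapsed. The constant $d_0$ is large, so the theorem does not apply to the densities tested in [4].

## 5 Comparison with Standard Splitting

Let $H(\mathbf x)$ be the number of clauses violated by $\mathbf x\in\{0,1\}^n$. We run standard splitting, with the discrete systematic Gibbs sampler, on the sets $\mathcal X_0=\{0,1\}^n$ and
$$\mathcal X_t=\{\mathbf x:\ H(\mathbf x)\le\lfloor m/8\rfloor+1-t\},\qquad1\le t\le\lfloor m/8\rfloor+1.$$

**Theorem 5.1.** *There is an absolute constant $c_0$ such that, if $c_0\log n\le d=n^{o(1)}$, the planted formula has the following properties with probability $1-o(1)$.*

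1. *Its only solution is $\mathbf z$.*
2. *With $N=m^3$ and a suitable number $e^{o(n)}$ of sweeps per level, the product estimator of standard splitting equals $1+o(1)$ with probability $1-o(1)$.*

*Proof.* Let $\nu(\mathbf x)$ be the number of zeros of $\mathbf x$. Given its three variables, a clause is violated with probability $1/7$ by any assignment that differs from $\mathbf z$ on them. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,
$$\Big|H(\mathbf x)-\frac m7\big(1-(1-\nu(\mathbf x)/n)^3\big)\Big|\le2n\sqrt d\quad\text{for all }\mathbf x.\tag{11}$$
In particular $\nu\le0.6n$ on $\mathcal X_1$.

We next use a descent argument in the manner of [2, 11]. Fix $\mathbf x$ with $1\le\nu\le0.6n$, and let $\mathbf x^i$ be $\mathbf x$ with coordinate $i$ flipped. The quantity
$$\sum_{i:\,x_i=0}\big(H(\mathbf x)-H(\mathbf x^i)\big)$$
is a sum of independent contributions of the clauses. Each is bounded by 3 and is nonzero with probability at most $3\nu/n$. Given the triple of variables, its mean is $1/7$ if the triple contains exactly one zero, and $0$ otherwise. Its mean is therefore at least $\nu/(20n)$. By Bernstein's inequality, the sum is positive except with probability $e^{-c_1d\nu}$, for an absolute $c_1>0$.

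There are at most $n^\nu$ assignments with $\nu$ zeros. For large $c_0$ it follows that, with probability $1-o(1)$, every $\mathbf x\in\mathcal X_1\setminus\{\mathbf z\}$ admits a flip that decreases both $\nu$ and $H$. This proves item 1, and gives $|\mathcal X_{t+1}|\ge|\mathcal X_t|/(n+1)$ for $t\ge1$. The average of $H$ over all assignments is $m/8$, so Markov's inequality gives $|\mathcal X_1|\ge2^n/(m+1)$. With exact samples, the estimator is thus unbiased, with relative variance at most $(1+m/N)^m-1=o(1)$.

It remains to bound the mixing time on $\mathcal X_t$. Let $u=\lceil60n/\sqrt d\rceil=o(n)$, and let $\nu_t$ be the maximum of $\nu$ on $\mathcal X_t$. The function of $\nu$ in (11) has slope at least $d/15$ on $[0,0.6n]$. Hence $\mathcal X_t$ contains the Hamming ball $\mathcal B=\{\nu\le\max(\nu_t-u,0)\}$.

From each $\mathbf x\in\mathcal X_t$, a descending path of at most $u$ flips leads within $\mathcal X_t$ to a point $\pi(\mathbf x)\in\mathcal B$. Each vertex lies on at most $\sum_{j\le u}\binom nj=e^{o(n)}$ of these paths. By [13], the lazy single-flip walk on the solutions of a 0–1 knapsack inequality mixes in polynomial time. It therefore has an inverse polynomial spectral gap on $\mathcal B$. Writing $\bar f$ for the mean of $f$ on $\mathcal B$, we get
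$$\sum_{\mathbf x\in\mathcal X_t}(f(\mathbf x)-\bar f)^2\le2\sum_{\mathbf x}\big(f(\mathbf x)-f(\pi(\mathbf x))\big)^2+2\sum_{\mathbf x}\big(f(\pi(\mathbf x))-\bar f\big)^2\le e^{o(n)}\sum_{\mathbf x\sim\mathbf x'}\big(f(\mathbf x)-f(\mathbf x')\big)^2,$$
where the last sum runs over adjacent points of $\mathcal X_t$. This is (9) with $\gamma=e^{-o(n)}$. The initial $\chi^2$-divergence is at most $2^n$, so by (10), $e^{o(n)}$ sweeps bring any starting point within $e^{-n}$ of the uniform law. The run can therefore be coupled with the exact one. ∎

**Remark: Uniform satisfiable formulas.** With $\mathbf z$ uniform, the planted law weights each formula by its number of solutions. By item 1, it is within $o(1)$ in total variation of the uniform law on satisfiable sequences of $m$ clauses. For $c_0\log n\le d=n^{o(1)}$, the separation between Theorems 4.1 and 5.1 thus holds for almost every satisfiable 3-SAT formula.

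## 6 Conclusions and Further Research

On planted 3-SAT with $d\to\infty$ and $d=n^{o(1)}$, the best version of Algorithm 3.2 costs $(4/3+o(1))^n$ sweeps. For $d\ge c_0\log n$, standard splitting costs $e^{o(n)}$. Piecewise linear smoothing can therefore make splitting exponentially slower, and tuning within this class does not remove the loss.

Several questions remain open. For $k$-SAT the central cube has side $(2-2/k)\varepsilon$, which suggests the base $2-2/k$, but our treatment of frozen variables uses $k=3$. The other two smoothing functions of [4] need a separate analysis, and the grid assumption in item 2 of Theorem 4.1 may be unnecessary. Finally, [4] proposes to relax $\varepsilon$ and the number of satisfied clauses together. That family contains standard splitting and so escapes the present example; we do not know its limits.

## 7 Appendix

### 7.1 Proof of Lemma 2.1

For fixed sets and signs in (P1), a clause is of the required kind with probability at least $|U_1||U_2||U_3|/(7n^3)\ge2/d$. No such clause appears with probability at most $e^{-2n}$, and there are at most $7\cdot4^n$ choices.

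For (P2) and (P3) we use the Chernoff bound $\mathbb P(Y\ge t)\le2^{-t}$, valid for binomial $Y$ and $t\ge6\mathbb EY$. There are $\exp(O(\kappa n\log d/d))$ sets as in (P2). For each, the number of clauses meeting it has mean at most $6\kappa n$. The number meeting it at least twice has mean at most $12\kappa^2n/d$. Take $t=36\kappa n$ and $t=n/\sqrt d$ respectively.

A degree has mean $3d$, and so exceeds $D$ with probability at most $n^{-2}$. The expected number of overlapping pairs is $O(d^2)=o(D^3)$. ∎

### 7.2 Proof of Lemma 4.3

Put
$$h=\eta/2,\qquad\delta=d^{-1/2},\qquad\tau=D^{-10},\qquad X_C=\tau^{-1}\mathbb 1_{\{s_C<\tau\}},$$
so that $\tau<\delta<h$.

**Step 1: Ties are rare.** Let $\theta$ be a function of coordinates near $j$ that does not depend on $v_j$. Averaging over $v_j$ and using (3), we get
$$\mathbb 1_{\{|v_j-\theta|<\tau\}}\preceq2\sqrt\tau+\mathbb 1_{\{|I_j|<\sqrt\tau\}}\le2\sqrt\tau+\sum_k\mathbb 1_{\{0<1-|v_k|<\sqrt\tau\}}\preceq10D^{-4}.\tag{12}$$
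Here $k$ runs over the at most $2D$ neighbours of $j$, and each summand has $E_k$-average at most $4\sqrt\tau$.

Let $t_i$ count the ordered pairs of distinct clauses $C,C'$ containing $i$ with $0<a_{Ci}<2$ and $|a_{Ci}-a_{C'i}|<\tau$. For such a pair, some $j\in C\setminus\{i\}$ is not frozen, since otherwise $a_{Ci}\in\{0,2,4\}$. Unless the clauses overlap, $v_j$ is then within $\tau$ of a quantity that does not depend on $v_j$. Similarly, a clause with $s_C<\tau$ has a variable $j$ that is not frozen, and $|v_j-\sigma_{Cj}a_{Cj}|<\tau$. By (12) and (P3),
$$\sum_it_i\preceq O(n/D^2),\qquad\sum_C\mathbb 1_{\{s_C<\tau\}}\preceq O(n/D^2).\tag{13}$$

Call $C$ *active* for $i$ if $0<a_{Ci}<\min(r_i^\sigma,1)+\tau$, where $\sigma=\sigma_{Ci}$. We always have $a_{Ci}\ge\min(r_i^\sigma,1)$, so at most $1+t_i$ clauses of each sign are active. Since $s_C=a_{Ci}-\xi_{Ci}$ and $0\in I_i$,
$$E_i\big[X_C\mathbb 1_{\{h\le\xi_{Ci}<1\}}\big]\le h^{-1}\mathbb 1_{\{C\text{ active for }i\}}.\tag{14}$$

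**Step 2: Balance at a variable.** Define
$$\omega(t)=(2/3-t)\mathbb 1_{\{h\le t<1\}},\qquad J_i=\sum_{C\ni i}X_C\,\omega(\xi_{Ci}).$$
Suppose that $i$ is neither short nor wide, and that $t_i=0$. Fix a sign $\sigma$ and put $r=r_i^\sigma$. If $r=a_{Ci}$ for a clause of that sign, this clause is the only active one of its sign. Its contribution to $E_iJ_i$ is
$$\frac1{\tau|I_i|}\int_{r-\tau}^r(2/3-t)\,dt\ge\frac{2/3-r}{|I_i|}.$$
Otherwise $r=\Lambda\ge2/3$. There is at most one active clause of that sign, and its integral is over a subinterval of $[r-\tau,r]$. The same lower bound, now nonpositive, still holds. Adding the two signs gives $E_iJ_i\ge f_i$.

For every other $i$, we have $f_i\le1/h$, and $E_iJ_i\ge-2(1+t_i)/h$ by (14). Therefore
$$\sum_if_i\preceq\sum_iJ_i+\frac5h\sum_i\big(\mathbb 1_{\{i\text{ short}\}}+\mathbb 1_{\{i\text{ wide}\}}+t_i\big).\tag{15}$$

**Step 3: Balance at a clause.** Suppose that $s_C<\tau$. All three $\xi_{Ci}$ exceed $-\tau$, so a frozen variable has $\xi_{Ci}=1$. We bound $\sum_{i\in C}\omega(\xi_{Ci})$ in each possible case.

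- If no variable is frozen, the sum is at most $\sum_{i\in C}(2/3-\xi_{Ci})=s_C<\tau$.
- If two are frozen, the third value is nonpositive and the sum is zero.
- If exactly one is frozen, the other two values add up to $1-s_C$. If one of them is below $h$, the other exceeds $2/3$ and the sum is nonpositive. Otherwise both lie in $[h,1-h]$, and the sum is at most 1.

Writing $C=\{i,j,l\}$, we obtain
$$\sum_iJ_i\le\sum_C\mathbb 1_{\{s_C<\tau\}}+\sum_C\sum_{i\in C}A_{Ci},\qquad A_{Ci}=X_C\mathbb 1_{\{\xi_{Ci}=1,\ \xi_{Cj},\xi_{Cl}\in[h,1-h]\}}.\tag{16}$$

**Step 4: Frozen variables.** The clauses that overlap another clause contribute $n^{o(1)}$ to the last sum. Fix any other clause $C=\{i,j,l\}$, and drop $C$ from the subscripts of $\xi$. Let $R$ be the value that $r_j^{\sigma_{Cj}}$ would have if $C$ were deleted. It depends on none of $v_i,v_j,v_l$. Averaging over $v_j$ gives
$$A_{Ci}\preceq h^{-1}\mathbb 1_{\{\xi_i=1,\ \xi_l\in[h,1-h],\ R>1-\xi_l-\tau\}}.$$
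We split this event according to whether $R<1-\xi_l+\delta$. If so, $\xi_l$ is confined to an interval of length at most $2\delta$, and $|I_l|\ge h$. Averaging that part over $v_l$ yields
$$A_{Ci}\preceq\frac{2\delta}{h^2}\mathbb 1_{\{i\text{ wide}\}}+\frac1h\,\chi\,\mathbb 1_{\{\xi_i=1\}},\qquad\chi=\mathbb 1_{\{\xi_l\in[h,1-h],\ R\ge1-\xi_l+\delta\}}.\tag{17}$$

Put $\zeta=\mathbb 1_{\{1-\delta\le\xi_i<1\}}$. If $I_i$ allows $\xi_i=1$, it allows every $\xi_i\in[0,1]$. Hence $E_i\mathbb 1_{\{\xi_i=1\}}\le(\Lambda/\delta)E_i\zeta$. As $\chi$ does not depend on $v_i$,
$$\chi\,\mathbb 1_{\{\xi_i=1\}}\preceq(\Lambda/\delta)\,\chi\zeta.$$
When $\chi\zeta=1$, the number $a_{Cj}=2-\xi_i-\xi_l$ lies in $(h,1)$ and is at most $R$. It therefore determines an endpoint of $I_j$, and $E_jX_C=1/|I_j|\ge1/(2\Lambda)$. Since $\zeta$ does not depend on $v_j$,
$$\chi\zeta\le2\Lambda E_j(\zeta X_C)\preceq2\Lambda\,\zeta X_C\preceq2\Lambda E_i(\zeta X_C)\le\frac{2\Lambda}h\mathbb 1_{\{i\text{ wide},\ C\text{ active for }i\}},$$
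where the last inequality uses (14). Inserting these bounds into (17) and summing, we find
$$\sum_C\sum_{i\in C}A_{Ci}\preceq\frac{2\delta}{h^2}\sum_{i\text{ wide}}\deg i+\frac{4\Lambda^2}{h^2\delta}\sum_i\big(\mathbb 1_{\{i\text{ wide}\}}+t_i\big)+n^{o(1)}.\tag{18}$$
Finally, $1\le\Lambda^2/\delta\le D$, so the terms controlled by (13) contribute $O(n/D)=o(n)$. Combining (15), (16) and (18) proves the lemma. ∎
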